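# Chung's Integral Test for Conditional Empirical Processes without Smoothness in the Covariate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the upper and lower classes of kernel and nearest-neighbor conditional empirical processes, centered at the locally averaged conditional distribution function. For radially decreasing Lipschitz kernels with compact support and regular bandwidths with $na_n^d\ge c(\log\log n)^2$, Chung's integral test holds at almost every point. The covariate may have any law on $\mathbf R^d$, and no continuity in the covariate is assumed. We require only the modulus of continuity $(\log\log 1/t)^{-1/2}$ in the response, with an integrable constant. This holds whenever the response has a continuous law and the mutual information is finite, and it cannot be replaced by a concave, slowly varying modulus of larger order. For the equally weighted nearest-neighbor estimator with nondecreasing $k_n\ge c(\log\log n)^3$, the test holds at every point whenever the response has a continuous law. A second test gives the exact cost of maximizing over the number of neighbors.

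*Key words and phrases:* conditional distribution, upper and lower classes, law of the iterated logarithm, nearest neighbors, entropy.

## 1. Introduction

We determine the almost sure upper and lower classes of two conditional empirical processes of $Y$ given $X=x$. Under the conditions of Sections 3 and 4, which need not include any regularity in $x$, they are exactly those of the ordinary empirical process.

Write $\ell_n=\log\log n$, let $\|\cdot\|$ be the supremum over $y$, and call a nondecreasing sequence $\lambda_n\ge1$ a *boundary*. Processes $\alpha_n$ *obey Chung's test* if, for every boundary, $P\{\|\alpha_n\|>\lambda_n\text{ i.o.}\}$ is 0 or 1 according as

$$\sum_n n^{-1}\lambda_n^2\exp(-2\lambda_n^2)\tag{1.1}$$

converges or diverges. Chung [2] proved this for the empirical process of a continuous law.

Stute [12] established weak convergence of a conditional empirical process. Horváth and Yandell [8] obtained Gaussian approximations and functional laws of the iterated logarithm for a real covariate under differentiability assumptions, and concluded that conditional and unconditional processes behave alike. Deheuvels and Mason [4] and Einmahl and Mason [6] proved such laws for general local empirical processes. More recent work includes the couplings of Cattaneo and Yu [1] and the nearest-neighbor limit theorems and bounds of Portier [11]. For arbitrary covariate laws, Devroye [5] proved consistency at almost every point. We know of no integral test for a conditional empirical process, even in a smooth model.

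Let $(X_i,Y_i)$ be independent copies of $(X,Y)\in\mathbf R^d\times\mathbf R$. Let $\mu$ be the law of $X$, let $H$ be the distribution function of $Y$, and put $m(y\mid x)=P\{Y\le y\mid X=x\}$. **Throughout, $H$ is continuous.** For a kernel $K$ put $w_a(u)=K((x-u)/a)$. With $a=a_n$, define

$$m_n(y\mid x)=\frac{\sum_{i\le n}w_a(X_i)I\{Y_i\le y\}}{\sum_{i\le n}w_a(X_i)},\qquad m_{(n)}(y\mid x)=\frac{Ew_a(X)I\{Y\le y\}}{Ew_a(X)},$$

$$\beta_n(y\mid x)=\nu_n^{1/2}\big(m_n(y\mid x)-m_{(n)}(y\mid x)\big),\qquad \nu_n=\frac{n(Ew_a(X))^2}{Ew_a^2(X)}.\tag{1.2}$$

We set $\beta_n=0$ if all the weights vanish. The centering is that of [8]. If $X$ has a density $g$ that is positive and continuous at $x$, then $\nu_n\sim na_n^dg(x)(\int K)^2/\int K^2$.

The series (1.1) detects any relative change of variance of larger order than $1/\ell_n$. The differentiation theorem, which replaces smoothness in [5], gives no rate at all. However, the variance of the linear part of $\beta_n$ exceeds $1/4$ by at most the squared difference of two local averages taken *at the same scale*. Each such difference reveals information about $Y$, and an entropy count shows that it is appreciable at only a few scales. Related counts are used in fractal geometry (Hochman and Shmerkin [7]). Our probability estimates adapt the localization and tilting methods of Talagrand [13, 14] and the double sum method of Pickands [10].

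Section 2 collects the known results we use. Section 3 treats $\beta_n$. Section 4 treats the equally weighted nearest-neighbor estimator; the smoothly rank-weighted version in [8] is not covered. Section 5 shows that the regularity condition of Section 3 is sharp. We do not claim that our lower bounds on $a_n$ and $k_n$ are optimal.

The letters $c,C$ denote positive constants that may change between occurrences. We write $s\asymp t$ if $s/t$ lies between two such constants.

## 2. Preliminaries

The first result is the Berry–Esseen inequality.

**THEOREM A.** *Let $S$ be a sum of independent centered variables $\xi_i$ with $|\xi_i|\le b$ and $ES^2=s^2>0$. The distribution function of $S/s$ differs from the standard normal one by at most $Cb/s$.*

For such a sum and $|t|b\le1$, Taylor's formula gives

$$\log Ee^{tS}=\tfrac12t^2s^2+\tfrac16t^3ES^3+O(t^4b^2s^2).\tag{2.1}$$

The next result combines symmetrization and chaining [15, Sections 2.2 and 2.3].

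**THEOREM B.** *Let $Z_1,\dots,Z_n$ be independent, let $|g_{\theta,i}|\le F_i$, and put $|F|^2=\sum F_i^2(Z_i)$. Suppose that for every sample and $0<\epsilon\le1$, the vectors $(g_{\theta,i}(Z_i))_{i\le n}$ can be covered by $(A/\epsilon)^{10}$ Euclidean balls of radius $\epsilon|F|$. Then, for a separable family,*

$$W=\sup_\theta\Big|\sum_i\big(g_{\theta,i}(Z_i)-Eg_{\theta,i}(Z_i)\big)\Big|$$

*satisfies $EW\le CE|F|$ and $Ee^{sW}\le2E\exp(Cs^2|F|^2)$ for $s>0$, where $C=C(A)$.*

Let $B(x,r)$ be the closed Euclidean ball. For the following facts see [5].

**THEOREM C.** *If $h\in L^1(\mu)$, then for $\mu$-almost every $x$ the $\mu$-average of $h$ over $B(x,r)$ tends to $h(x)$ as $r\to0$, and*

$$\liminf_{r\to0}r^{-d}\mu(B(x,r))>0.\tag{2.2}$$

The last theorem follows from Csáki [3] and Chung [2], and from Massart [9], respectively.

**THEOREM D.** *The uniform empirical distribution function $G_n$ satisfies*

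$$\limsup_n\ \sup_{\ell_n/n\le t\le1}\Big(\frac n{t\ell_n}\Big)^{1/2}|G_n(t)-t|\le C\quad a.s.$$

*and $P\{n^{1/2}\sup_t|G_n(t)-t|>\lambda\}\le2e^{-2\lambda^2}$ for $\lambda>0$.*

## 3. Kernel Type Estimator

We use the following conditions on the kernel and the bandwidth:

$$K(u)=\kappa(|u|),\quad\kappa\text{ is Lipschitz and nonincreasing},\quad\kappa(0)=1,\quad\kappa=0\text{ on }[1,\infty);\tag{3.1}$$

$$a_n\text{ is nonincreasing},\qquad1<\liminf a_n/a_{2n}\le\limsup a_n/a_{2n}<\infty;\tag{3.2}$$

$$\liminf na_n^d/\ell_n^2>0.\tag{3.3}$$

They allow $a_n=n^{-\alpha}$ for every $0<\alpha<1/d$.

Put $\omega_0(t)=(\log\log1/t)^{-1/2}$ for $0<t\le e^{-3}$, and $\omega_0(0)=0$. Our condition on the joint law is that, for some continuous distribution function $H_0$ and some $L\in L^1(\mu)$,

$$m(y'\mid u)-m(y\mid u)\le L(u)\,\omega_0\big(H_0(y')-H_0(y)\big)\tag{3.4}$$

for $\mu$-almost every $u$ and all $y<y'$ with $H_0(y')-H_0(y)\le e^{-3}$. This condition makes no comparison between different values of the covariate.

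**THEOREM 3.1.** *Assume* (3.1)–(3.3).

(i) *If* (3.4) *holds, then $\beta_n(\cdot\mid x)$ obeys Chung's test for $\mu$-almost every $x$.*

(ii) *Without* (3.4), *it obeys Chung's test at every $x$ at which* (2.2) *holds and*

$$\|m(\cdot\mid u)-m(\cdot\mid x)\|=O(\omega_0(|u-x|))\quad\text{as }u\to x.\tag{3.5}$$

The null set in (i) does not depend on the boundary.

**COROLLARY 3.1.** *Assume* (3.1)–(3.3) *and that $X$ and $Y$ have finite mutual information. Then for $\mu$-almost every $x$, Chung's test holds and*

$$\limsup_n\frac{2\|\beta_n(\cdot\mid x)\|^2-\log\log n}{\log\log\log n}=2\quad a.s.$$

*Proof.* Let $L_0(u)$ be the relative entropy of $m(\cdot\mid u)$ with respect to $H$. Its $\mu$-integral is the mutual information. A set of $H$-probability $t$ has conditional probability at most $(L_0(u)+\log2)/\log(1/t)$. Hence (3.4) holds with $H_0=H$. Now apply the test to $2\lambda_n^2=\ell_n+b\log\ell_n$, for which (1.1) converges exactly when $b>2$. ∎

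The first two lemmas will also serve in Section 4. In them, $w_a=w_a(X)$ is any family of weights in $[0,1]$ that is nondecreasing in $a$ and has positive means. For $j=1,2,3$ put

$$p_j(a)=Ew_a^j,\qquad M_j(a,y)=Ew_a^jI\{Y\le y\}/p_j(a),$$

$$\delta(a)=\max_{j=2,3}\|M_j(a,\cdot)-M_1(a,\cdot)\|,\qquad\tau(a)=\log(p_1(a)p_2(a)).$$

Each $M_j$ is continuous in $y$. For a triple $\theta=(n,a,y)$ write

$$N=np_2,\qquad\nu=np_1^2/p_2\ge N,\qquad z=|M_1-\tfrac12|,$$

$$v=v(a,y)=\frac{Ew_a^2(I\{Y\le y\}-M_1)^2}{p_2}=\tfrac14-(M_2-\tfrac12)^2+(M_2-M_1)^2.\tag{3.6}$$

Let $\beta(\theta)$ be the process (1.2) with weights $w_a$. Given a level $\lambda$, define

$$f_\theta=N^{-1/2}w_a(I\{Y\le y\}-b),\qquad b=M_1+\lambda\nu^{-1/2},$$

and $S(\theta)=\sum_{i\le n}(f_\theta(X_i,Y_i)-Ef_\theta)$. Since $nEf_\theta=-\lambda$,

$$\beta(\theta)>\lambda\iff S(\theta)>\lambda.\tag{3.7}$$

**LEMMA 3.1.** *Fix $A\ge1$. Suppose that $N\ge\lambda^4/A$, and let $U$ be the set of $(n',a')$ with*

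$$|\log(n'/n)|+|\tau(a')-\tau(a)|\le A\lambda^{-2}.$$

*For $\lambda\ge\lambda_0(A)$ the following hold, with constants depending only on $A$.*

(i) $P\{\sup_U\|\beta(n',a',\cdot)\|>\lambda\}\le C\exp(-2\lambda^2+18\lambda^2\delta^2(a))$.

(ii) *If $z+\delta\le\min(1/8,AN^{1/2}\lambda^{-3})$, then*

$$P\{\inf_US(n',a',y)>\lambda+1/\lambda\}\ge c\lambda^{-1}\exp(-\lambda^2/(2v)).$$

*Proof.* Fix $\theta=(n,a,y)$ and write $f=f_\theta$, $S=S(\theta)$ and

$$r=1+\lambda^3N^{-1/2}(z+\delta)\le1+C\lambda(z+\delta).$$

*Step 1: moments.* We have $b-M_1\le\lambda N^{-1/2}$ and $|f|\le2N^{-1/2}w_a\le C\lambda^{-2}$. Also

$$nEf^2=v-2(b-M_1)(M_2-M_1)+(b-M_1)^2,$$

$$nEf^3=N^{-1/2}(p_3/p_2)\{M_3(1-b)^3-(1-M_3)b^3\}.$$

The expression in braces vanishes at $M_3=b=1/2$, so it is $O(z+\delta+\lambda N^{-1/2})$. Using $|Ef|\le\lambda/N$ and (2.1), we get, for $|t|\le9\lambda$,

$$ES^2=v+O(r\lambda^{-2}),\qquad ES^3=O(r\lambda^{-3}),\qquad\Lambda(t):=\log Ee^{tS}=\tfrac12t^2v+O(r).\tag{3.8}$$

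*Step 2: oscillation.* Let $J$ be the interval of those $y'$ at which $(M_1+M_2)(a,\cdot)$ is within $\lambda^{-2}$ of its value at $y$. Put $\Delta=\sup_{\theta'\in U\times J}|S(\theta')-S|$. For $0\le t\le8\lambda$ let $d\tilde P=e^{tS-\Lambda(t)}dP$. We claim that, if $v\ge1/8$,

$$\tilde P\{S\in J',\ \lambda\Delta\ge s\}\le C\lambda^{-1}e^{-5s}\tag{3.9}$$

for all $s\ge0$ and all intervals $J'$ of length $1/\lambda$. If $v<1/8$, we claim the same bound without the factor $\lambda^{-1}$.

The difference $S(\theta')-S$ is the centered sum over $i\le2n$ of

$$g_{\theta',i}=I\{i\le n'\}f_{\theta'}-I\{i\le n\}f.$$

Let $w_+$ and $w_-$ be the supremum and infimum of $w_{a'}$ over $U$. By monotonicity, $Ew_+^2-Ew_-^2\le C\lambda^{-2}p_2$ and $\|M_1(a',\cdot)-M_1(a,\cdot)\|\le C\lambda^{-2}$. Hence $b'-b$ and $\log(N'/N)$ are $O(\lambda^{-2})$, where primes refer to $\theta'$.

An increment of $g_{\theta',i}$ in $\theta'$ is at most $CN^{-1/2}$ times the sum of the absolute increments of

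$$w_{a'},\qquad w_+I\{Y_i\le y'\},\qquad w_+I\{i\le n'\},\qquad w_+b',\qquad w_+\log N'.\tag{3.10}$$

Thus an envelope is

$$F_i=CN^{-1/2}\Big(w_+-w_-+w_+\big[I\{Y_i\in J\}+I\{|i-n|\le Cn\lambda^{-2}\}+\lambda^{-2}\big]\Big).$$

Since $w_+(w_+-w_-)\le w_+^2-w_-^2$ and $Ew_+^2I\{Y\in J\}\le C\lambda^{-2}p_2$, it satisfies

$$F_i\le CN^{-1/2}w_+,\qquad\sum_{i\le2n}N^{-1/2}Ew_+F_i\le C\lambda^{-2}.\tag{3.11}$$

For a fixed sample, each family of vectors in (3.10), multiplied by $N^{-1/2}$, is totally ordered coordinatewise, and its $i$th coordinate has range at most $F_i$. Two members $h,h'$ therefore satisfy $|h-h'|^2\le|\sum F_ih_i-\sum F_ih_i'|$. So the family splits into $\lceil\epsilon^{-2}\rceil$ sets of diameter at most $\epsilon|F|$. This verifies the covering condition of Theorem B.

Under $\tilde P$ the observations are independent. Since $Ee^{tf}=1+O(\lambda^2/n)$, each has density $1+O(\lambda|f|+\lambda^2/n)$ with respect to its original law. By (3.11) and the Cauchy–Schwarz inequality,

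$$\sum_i|\tilde Eg_{\theta',i}-Eg_{\theta',i}|\le C\lambda^{-1}+C\lambda n^{-1/2}\le C\lambda^{-1}.$$

Let $\Delta_1$ and $\Delta_2$ be the analogues of $\Delta$ formed from the odd and the even indices. Theorem B and (3.11) give

$$\tilde Ee^{10\lambda\Delta_k}\le C\prod_i\tilde Ee^{C\lambda^2F_i^2}\le C,\qquad k=1,2.$$

If $\lambda\Delta\ge s$, then $\lambda\Delta_k\ge s/2$ for some $k$. This proves the claim without the factor $\lambda^{-1}$. If $v\ge1/8$, condition on the observations defining $\Delta_k$. The remaining part of $S$ has $\tilde P$-variance at least $c$ and summands of size $O(\lambda^{-2})$. By Theorem A, the conditional probability of $S\in J'$ is at most $C/\lambda$. This proves (3.9).

*Step 3: proof of* (i). Take $t=4\lambda$, and split according to the integer $s$ with $s\le\lambda(\lambda-S)<s+1$. The event $S+\Delta>\lambda$ requires $\lambda\Delta\ge\max(s,0)$. For $v\ge1/8$, (3.9) gives

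$$P\{S+\Delta>\lambda\}\le C\lambda^{-1}e^{\Lambda(4\lambda)-4\lambda^2}\sum_{s\in\mathbf Z}e^{4s-5\max(s,0)}.$$

By (3.6), $v\le\frac14-\frac12z^2+2\delta^2$. With (3.8) this yields

$$P\{S+\Delta>\lambda\}\le C\lambda^{-1}\exp(-2\lambda^2-3\lambda^2z^2+17\lambda^2\delta^2).\tag{3.12}$$

For $v<1/8$ the same computation gives the bound $C\exp(-3\lambda^2+C\lambda)$. This also implies (3.12), because $z\le1/2$.

Choose $y_l$ with $(M_1+M_2)(a,y_l)=l\lambda^{-2}$ for the integers $0<l<2\lambda^2$. The corresponding intervals $J$ cover $\mathbf R$. At $y_l$ we have $(l\lambda^{-2}-1)^2\le8z^2+2\delta^2$, and

$$\sum_l\exp\big(-\tfrac38\lambda^2(l\lambda^{-2}-1)^2\big)\le C\lambda.$$

Summing (3.12) and using (3.7) proves the bound for $\beta$. Replacing $Y$ by $-Y$ proves it for $-\beta$.

*Step 4: proof of* (ii). Here $r\le C$ and $v\ge1/8$. Take $t=\lambda/v$. By convexity, $\tilde ES=\Lambda'(t)$ lies between $\Lambda(t)-\Lambda(t-1)$ and $\Lambda(t+1)-\Lambda(t)$, so $\tilde ES=\lambda+O(1)$. The $\tilde P$-variance of $S$ is of order 1. Theorem A gives

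$$\tilde P\{s+1<\lambda(S-\lambda)\le s+2\}\ge c/\lambda$$

uniformly in $0\le s\le\lambda$. By (3.9), for a large fixed $s$ at least half of this probability remains when we also require $\lambda\Delta<s$. On the resulting event, $S-\Delta>\lambda+1/\lambda$ and $dP/d\tilde P\ge c\exp(-\lambda^2/(2v))$. ∎

The next lemma supplies all our lower bounds. Put $n_j=2^{j^2}$.

**LEMMA 3.2.** *For $j$ in an infinite set $\mathcal J$, let $u=u_j>0$ satisfy $u_j^2\asymp\log j$, and let $\Theta_j$ be a finite set of triples $(n,a,y)$ with $n_j\le n<n_{j+1}$. Suppose that, for some constant $A\ge1$ and all large $j$:*

(a) *Every triple has $N\ge u^4/A$ and $z+\delta\le\min(1/8,AN^{1/2}u^{-3})$.*

(b) *Distinct values of $\log n$ are at least $u^{-2}$ apart, and so are the values of $M_2$ at triples sharing $(n,a)$. Either $a$ is a function of $n$, or the weights are indicators and distinct $a$ have values of $\log p_1(a)$ at least $u^{-2}$ apart.*

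(c) $\#\Theta_j\le e^{0.4u^2}$.

*If $\sum_{j\in\mathcal J}\#\Theta_j\,u_j^{-1}e^{-u_j^2/2}=\infty$, then almost surely, for infinitely many $j$, some $(n,a,y)\in\Theta_j$ satisfies*

$$\beta(n,a',y)>u_jv(a,y)^{1/2}\quad\text{whenever }|\tau(a')-\tau(a)|\le Au_j^{-2}.$$

*Proof.* At $\theta\in\Theta_j$ use the level $\lambda=uv^{1/2}$. Let $A_\theta$ be the event that $S(n,a',y)>\lambda+1/\lambda$ for all the indicated $a'$. Put $\psi=u^{-1}e^{-u^2/2}$. Lemma 3.1(ii) gives $P(A_\theta)\ge c\psi$.

For two triples, each with its own level, put $R=S(\theta)/\sqrt v$, $R'=S(\theta')/\sqrt{v'}$ and $D=E(R-R')^2$. By (3.8), $R$ and $R'$ have variances $1+O(u^{-2})$ and third moments $O(u^{-3})$. Their summands are $O(u^{-2})$. Applied to the summands, the identity

$$(s+t)^3=4s^3+4t^3-3(s+t)(s-t)^2$$

gives $E(R+R')^3=O(u^{-3}+u^{-2}D)$. Hence (2.1) gives, for $0\le t\le u$,

$$\log Ee^{t(R+R')}=\tfrac12t^2(4-D)+O(1+uD).$$

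Put $D_*=\min(D,2)$ and tilt with $t=2u/(4-D_*)$. We obtain

$$P(A_\theta\cap A_{\theta'})\le P\{R+R'>2u\}\le\frac Cu\exp\Big(-\frac{2u^2}{4-D_*}+CuD_*\Big).$$

For $D\le3$ the factor $1/u$ comes from Theorem A, applied to intervals of length $1/u$ as in Step 3 above. For $D>3$ it comes from the unused factor $\exp(-t^2(D-D_*)/2)$. Consequently, for large $u$,

$$P(A_\theta\cap A_{\theta'})\le\begin{cases}C\psi e^{-u^2D/9},&D<1.9,\\ C\psi e^{-0.4u^2},&D\ge1.9.\end{cases}\tag{3.13}$$

Fix $\theta$. We show that the sum of (3.13) over $\theta'$ is at most $C\psi$. For the terms with $D\ge1.9$ this follows from (c).

Put $\rho=|\log(n'/n)|$, and under the second alternative in (b) add $|\log(p_1(a')/p_1(a))|$ to $\rho$. Only common observations contribute to the covariance, so $|ERR'|\le Ce^{-\rho/2}+o(1)$. Thus $D<1.9$ implies $\rho\le C$. In that range

$$D\ge c\rho-Cu^{-2}.\tag{3.14}$$

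Indeed, the indices between $n$ and $n'$ contribute at least $c|\log(n'/n)|$ to $D$. For indicator weights, where $w_a\ne w_{a'}$ one summand vanishes and the other has size at least $cN^{-1/2}$, because $b,b'\in[1/4,3/4]$. Centering the summands changes the total by $O(u^2/n)=O(u^{-2})$.

Similarly, two triples sharing $(n',a')$ have summands of opposite signs when $Y$ lies between their third coordinates. Their squared distance is therefore at least $c$ times the difference of their values of $M_2$, less $Cu^{-2}$. By the triangle inequality and (b), at most $C(1+u^2s)$ triples with a given $(n',a')$ have $D\le s$. So the sum of $e^{-u^2D/18}$ over these triples is bounded. The other factor $e^{-u^2D/18}$ has a bounded sum over $(n',a')$, by (3.14) and (b). This proves the assertion, and the second moment inequality gives

$$P\Big(\bigcup_{\theta\in\Theta_j}A_\theta\Big)\ge c\,\#\Theta_j\,\psi.\tag{3.15}$$

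Keep the $j$ of one parity for which the series diverges. For each such $j$, replace the observations with $i<n_{j-1}$ by fresh independent copies. The events in (3.15) become independent and keep their probabilities, so infinitely many of them occur.

By Theorem B with envelope $CN^{-1/2}w_+$, the replacement changes $S(n,a',y)$, uniformly in $a'$, by a variable with mean at most $C(n_{j-1}/n_j)^{1/2}\le C2^{-j}$. Since $\#\Theta_j\le j^C$, Markov's inequality and the Borel–Cantelli lemma show that all these changes are eventually smaller than $1/\lambda$. Now apply (3.7). ∎

We return to the kernel weights. The following lemma takes the place of smoothness in $x$.

**LEMMA 3.3.** *Assume* (3.1) *and* (3.4). *For $\mu$-almost every $x$, we have $\delta(a)\to0$ as $a\to0$ and $\tau(2^{-k})-\tau(2^{-k-1})=O(\log k)$. Moreover, for some $C(x)$,*

$$\sup_{2^{-k-1}\le a\le2^{-k}}\delta(a)\le C(x)(\log k)^{-1/2}\tag{3.16}$$

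*for all but $O(T^{0.95})$ of the integers $2\le k\le T$.*

*Proof.* Each $w_a^j$ is a mixture of indicators of balls centered at $x$ with radii at most $a$. By Theorem C, for almost every $x$ we have $Ew_aL(X)/p_1(a)\to L(x)$ and $M_j(a,y)\to m(y\mid x)$ at all rational $y$. The last limit is continuous in $y$ by (3.4), so the convergence is uniform and $\delta(a)\to0$.

Choose $r_0>0$ with $\kappa(r_0)\ge1/2$, so that $p_j(a)\ge\mu(B(x,r_0a))/8$. Put

$$\rho_k(x)=\frac{\mu(B(x,8\sqrt d\,2^{-k}))}{\mu(B(x,r_02^{-k-1}))}.$$

A ball of the larger radius is covered by $C$ sets whose diameter is at most the smaller radius. Fubini's theorem therefore gives $\int\rho_k\,d\mu\le C$. Thus $\rho_k(x)\le k^2$ eventually, for almost every $x$. This proves the assertion about $\tau$.

To prove (3.16), let $T=2^l$ be large and consider $T<k\le2T$. Put $q=\lceil e^{\sqrt T}\rceil$ and choose $y_i$ with $H_0(y_i)=i/q$ for $0<i<q$. These points divide the line into $q$ intervals. Let $Y^*$ be the index of the interval containing $Y$.

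Fix one of the $2^d$ translates of the dyadic grid by vectors in $\{0,1/3\}^d$. Let $\pi_k(u)$ be the law of $Y^*$ given that $X$ lies in the cube of side $2^{-k}$ containing $u$. Let $h_k$ be the $\mu$-mean of its entropy. Then $h_k$ is nonincreasing and lies in $[0,\log q]$.

Let $e_k(u)$ be the total variation distance between $\pi_{k+l}(u)$ and $\pi_{k-3}(u)$. The mean relative entropy of the first with respect to the second is $h_{k-3}-h_{k+l}$. Pinsker's inequality gives

$$\sum_{T<k\le2T}\int e_k^2\,d\mu\le(l+3)\log q,\qquad\text{hence}\qquad\sum_{T<k\le2T}\int e_k\,d\mu\le CT^{3/4}l^{1/2}.$$

Call $k$ exceptional for $x$ if $\rho_k(x)>T^{1/10}$, or if in one of the grids the average of $e_k$ over the cube of side $2^{3-k}$ containing $x$ exceeds $T^{-1/8}$. By Markov's inequality, the number of exceptional $k\in(T,2T]$ has $\mu$-mean at most $CT^{0.9}$. By the Borel–Cantelli lemma, for almost every $x$ it is at most $T^{0.95}$ for all large $l$.

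Suppose that $k$ is not exceptional and $2^{-k-1}\le a\le2^{-k}$. In each coordinate, the endpoints of the two grids of side $2^{3-k}$ are at least $2^{3-k}/3$ apart. So in one of the grids, $B(x,2^{-k})$ lies in a cube $Q$ of that side.

Replace $w_a^j$ by its $\mu$-averages on the cubes of side $2^{-k-l}$. This changes it by at most $C/T$ on $Q$ and not at all elsewhere. It follows that

$$\big|Ew_a^j\big(I\{Y\le y_i\}-P\{Y\le y_i\mid X\in Q\}\big)\big|\le\int_Qe_k\,d\mu+\frac{C\mu(Q)}T\le C\mu(Q)T^{-1/8}.$$

Since $\mu(Q)/p_j(a)\le8\rho_k(x)$, the three numbers $M_j(a,y_i)$ differ by at most $CT^{-1/40}$. By (3.4), the increment of $M_1(a,\cdot)$ over any of the $q$ intervals is at most

$$\omega_0(1/q)\,Ew_aL(X)/p_1(a)\le C(x)(\log k)^{-1/2}.$$

Monotonicity in $y$ now gives (3.16). ∎

*Proof of Theorem 3.1.* In case (i), fix $x$ satisfying (2.2) and Lemma 3.3. In both cases (2.2) and (3.3) give $np_2(a_n)\ge c\ell_n^2$ for large $n$. Put

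$$\delta_k=\max_{2^k\le n<2^{k+1}}\delta(a_n),\qquad\tau_k=\tau(a_{2^k})-\tau(a_{2^{k+1}}),\qquad\phi(\lambda)=\lambda^2e^{-2\lambda^2}.$$

Since $1\ge p_1(a_n)\ge p_2(a_n)\ge1/n$ eventually, $\sum_{i\le k}\tau_i\le Ck$.

Call $k$ good if $\delta_k\le C_1(\log k)^{-1/2}$, for a large constant $C_1$, and bad otherwise. By (3.2), the bandwidths of the $k$th block meet boundedly many intervals $[2^{-i-1},2^{-i}]$, all with $i\asymp k$, and each such interval is met by boundedly many blocks. In case (i), Lemma 3.3 therefore gives

$$\delta_k\to0,\qquad\tau_k=O(\log k),\qquad\sum_{k\text{ bad}}k^{-0.96}<\infty.\tag{3.17}$$

In case (ii), $\delta(a)=O(\omega_0(a))$, so only finitely many $k$ are bad.

*Suppose that* (1.1) *converges.* By monotonicity, $\phi(\lambda_n)\log n$ is bounded, so $2\lambda_n^2\ge\ell_n$ eventually. Replacing $\lambda_n^2$ by $\min(\lambda_n^2,4\ell_n)$ preserves convergence, so we may assume $\lambda_n^2\le4\ell_n$.

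Put $\lambda=\lambda_{2^k}$. Split the $k$th block into at most $C\lambda^2(1+\tau_k)$ groups on which $\log n-\tau(a_n)$ varies by at most $\lambda^{-2}$. Lemma 3.1(i) gives

$$P\Big\{\max_{2^k\le n<2^{k+1}}\|\beta_n\|>\lambda\Big\}\le C(1+\tau_k)\phi(\lambda)\exp(18\lambda^2\delta_k^2).$$

For good $k$ the last factor is bounded, and $\sum(1+\tau_k)\phi(\lambda_{2^k})<\infty$ by partial summation. For bad $k$ the right side is at most $k^{-1+o(1)}$, and these terms are summable by (3.17). The Borel–Cantelli lemma completes this half.

*Suppose that* (1.1) *diverges.* We may replace $\lambda_n^2$ by $\max(\lambda_n^2,0.49\ell_n)$. Indeed, if this changes infinitely many terms, then the new partial sum up to any such $n$ is at least $c(\log n)^{0.02}$.

Put $\lambda_{(j)}=\lambda_{n_{j+1}}$. By monotonicity, $\sum j\phi(\lambda_{(j)})=\infty$. Let $g_j$ be the number of good $k$ in $[j^2,(j+1)^2)$. For large $k$ in this range, $\phi(\lambda_{(j)})\le k^{-0.97}$, so the bad $k$ contribute a finite sum. So do the $j$ with $\lambda_{(j)}^2>4\log j$. If $\mathcal J$ consists of the remaining $j$, then

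$$\sum_{j\in\mathcal J}g_j\phi(\lambda_{(j)})=\infty.$$

Take $u^2=u_j^2=4\lambda_{(j)}^2+4\ge3.9\log j$. From the good blocks choose $\asymp g_ju^2$ integers $n$ whose logarithms are at least $u^{-2}$ apart. For each of them take $a=a_n$ and points $y$ with

$$M_2(a,y)=\tfrac12+lu^{-2},\qquad l=0,1,\dots,\lfloor u\rfloor.\tag{3.18}$$

These triples form $\Theta_j$, and $\#\Theta_j\asymp g_ju^3$. They have $z+\delta\le C/u$ and $N\ge cu^4$, so Lemma 3.2 applies. By (3.6), $u^2v\ge u^2/4-1=\lambda_{(j)}^2\ge\lambda_n^2$. Hence $\|\beta_n\|>\lambda_n$ infinitely often, almost surely. ∎

## 4. Nearest-Neighbor Type Estimator

In this section $X$ takes values in any separable metric space, and $x$ is any point of it. Let $G$ be the distribution function of the distance $d_i$ from $X_i$ to $x$. With independent uniform variables $\zeta_i$, independent of the data, put

$$V_i=G(d_i-)+\zeta_i\big(G(d_i)-G(d_i-)\big).$$

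The $V_i$ are uniform on $(0,1)$. They order the observations by distance, with ties broken at random. Write $V_{1,n}<\dots<V_{n,n}$ for their order statistics, and $M(a,y)=P\{Y_1\le y\mid V_1<a\}$. For $1\le k<n$ define

$$\gamma_{n,k}(y\mid x)=k^{1/2}\Big(\frac1k\sum_{i\le n}I\{V_i<V_{k+1,n},\,Y_i\le y\}-M(V_{k+1,n},y)\Big).$$

Thus the estimator is centered at the law of $Y$ given that $X$ falls in the nearest-neighbor ball. Continuity of $H$ is the only assumption on the joint law.

**THEOREM 4.1.** (i) *If $k_n<n$ is nondecreasing and $\liminf k_n/\ell_n^3>0$, then $\gamma_{n,k_n}(\cdot\mid x)$ obeys Chung's test.*

(ii) *Let $\Gamma_n=\max_{1\le k<n}\|\gamma_{n,k}(\cdot\mid x)\|$. For every boundary, $P\{\Gamma_n>\lambda_n\text{ i.o.}\}$ is 0 or 1 according as*

$$\sum_nn^{-1}(\log n)\lambda_n^4\exp(-2\lambda_n^2)\tag{4.1}$$

*converges or diverges.*

Part (ii) identifies the bands $\pm\lambda_nk^{-1/2}$ that eventually cover $M(V_{k+1,n},\cdot)$ however $k$ is chosen from the data. Taking $2\lambda_n^2=2\ell_n+b\log\ell_n$ gives the following.

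**COROLLARY 4.1.** *At every $x$,*

$$\limsup_n\frac{2\Gamma_n^2-2\log\log n}{\log\log\log n}=3\quad a.s.$$

*Proof of Theorem 4.1.* We apply Lemmas 3.1 and 3.2 with $w_a=I\{V<a\}$, $0<a\le1$. Here $\delta=0$, $N=\nu=na$, $\tau(a)=2\log a$, and

$$\gamma_{n,k}(y\mid x)=\big(k/(nV_{k+1,n})\big)^{1/2}\beta(n,V_{k+1,n},y).$$

By Theorem D, for each $c>0$ there is a constant $C$ such that almost surely, for large $n$,

$$|\log(nV_{k+1,n}/k)|\le C/\ell_n,\qquad c\ell_n^3\le k<n.\tag{4.2}$$

For levels with $\lambda^2\asymp\ell_n$, this has two consequences. First, passing between $\gamma$ and $\beta$ changes $\lambda^2$ by at most a constant $C_2$, which affects neither series. Second, $\tau(V_{k+1,n})$ is within $C\lambda^{-2}$ of $\tau(k/n)$, a variation that both lemmas allow.

For (i), repeat the proof of Theorem 3.1 with $a_n=k_n/n$. There are no bad blocks. In the convergent case, form the groups by the value of $\log n+\log k_n$, which is increasing and at most $2\log n$. In the divergent case, take

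$$u_j^2=4\lambda_{(j)}^2+4C_2+4.\tag{4.3}$$

For (ii), suppose first that (4.1) converges. Then $(\log n)^2\lambda_n^4e^{-2\lambda_n^2}$ is bounded, so we may assume $\ell_n\le\lambda_n^2\le4\ell_n$. Consider the block $2^i\le n<2^{i+1}$ and put $\lambda=\lambda_{2^i}$. The pairs $(n,a)$ with $\ell_n^3/(2n)\le a\le1$ are covered by $Ci\lambda^4$ of the sets $U$ in Lemma 3.1. Since $\sum_ii\lambda_{2^i}^4\exp(-2\lambda_{2^i}^2)<\infty$, that lemma and (4.2) show that the values $k\ge\ell_n^3$ produce only finitely many exceedances.

For smaller $k$ we argue directly. Given $V_{k+1,n}$, the $k$ selected responses, in random order, are independent with distribution function $M(V_{k+1,n},\cdot)$. Theorem D gives $P\{\|\gamma_{n,k}\|>\lambda\}\le2e^{-2\lambda^2}$. The process $\gamma_{n,k}$ can differ from $\gamma_{n-1,k}$ only if $V_n$ has rank at most $k+1$. This event has probability $(k+1)/n$ and is independent of the unordered sample. So the probability of an exceedance in the block with $k<\ell_n^3$ is at most

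$$\sum_{k\le C(\log i)^3}2(k+2)e^{-2\lambda^2}\le C(\log i)^6i^{-2},$$

which is summable.

Now suppose that (4.1) diverges. As in Section 3 we may assume $\lambda_n^2\ge0.99\ell_n$, and

$$\sum_{j\in\mathcal J}j^3\lambda_{(j)}^4\exp(-2\lambda_{(j)}^2)=\infty,\qquad\mathcal J=\{j:\lambda_{(j)}^2\le4\log j\}.$$

Define $u=u_j$ by (4.3), so that $u^2\ge7.9\log j$ for large $j$. Choose $\asymp ju^2$ integers $n\in[n_j,n_{j+1})$ and $\asymp j^2u^2$ values $a\in[n_j^{-1/2},1/2]$, in both cases with logarithms at least $u^{-2}$ apart. Choose the points $y$ by (3.18). Then $\#\Theta_j\asymp j^3u^5=o(e^{0.4u^2})$, and Lemma 3.2 applies.

For a triple supplied by that lemma, take $k=\lfloor na\rfloor$. By (4.2), $a'=V_{k+1,n}$ is admissible if $A$ is large. Hence $\gamma_{n,k}(y\mid x)>\lambda_n$. ∎

## 5. Sharpness of the Modulus

Theorem 3.1 requires the modulus $\omega_0$ in one of the two variables. A slightly larger modulus does not suffice, even if it holds in both variables and the model is a linear regression with independent errors.

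**THEOREM 5.1.** *Let $\omega$ be continuous, increasing, concave and slowly varying near zero, with $\omega(0)=0$ and $\omega(t)/\omega_0(t)\to\infty$ as $t\to0$. Let $X$ be uniform on $[0,1]$. There is a bounded error $\xi$, independent of $X$, such that the model $Y=X+\xi$ has the following properties.*

(i) *$|m(y\mid u)-m(y'\mid u')|\le C\omega(|y-y'|+|u-u'|)$ whenever the argument of $\omega$ is small.*

(ii) *If $K$ satisfies* (3.1), *$a_n=n^{-\alpha}$ with $0<\alpha<1$, and $0<x<1$, then there is a boundary for which* (1.1) *converges but*

$$P\{\|\beta_n(\cdot\mid x)\|>\lambda_n\text{ i.o.}\}=1.$$

*Proof.* Take $t_0>0$ small. Let the distribution function of $\xi$ equal $1/2$ on $[-1,0]$ and $1/2+\omega(t)$ on $[0,t_0]$, and continue it linearly to the values 0 and 1. Then (i) follows from concavity. In particular, $\delta(a)\to0$.

Put $K_j(s)=\int_{-\infty}^sK^j/\int K^j$. Slow variation and dominated convergence give, as $a\to0$,

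$$M_j(a,x+as)-\tfrac12=\frac{\int_{-\infty}^sK^j(t)\,\omega(a(s-t))\,dt}{\int K^j}=\omega(a)\big(K_j(s)+o(1)\big).$$

By monotonicity this is uniform in $|s|\le1$. Since $K$ tends to zero at the left end of its support, there is an interval $[s_1,s_2]$ on which $K>0$ and $K_1>3K_2$. By (3.6),

$$v-\tfrac14=(M_1-\tfrac12)^2-2(M_1-\tfrac12)(M_2-\tfrac12)\ge c\,\omega^2(a)\tag{5.1}$$

for $y\in x+a[s_1,s_2]$ and small $a$. Over this interval $M_2$ increases by at least $c\,\omega(a)$.

Choose large integers $j_i$ with $j_{i+1}\ge2j_i$. For $j_i\le j<2j_i$ let $u_j=u_{(i)}$ be the larger root of

$$j_i^2u^2e^{-u^2/2}=1.$$

Then $u_j^2\sim4\log j$. By assumption, $u_j\omega(a_n)\to\infty$ uniformly in $n_j\le n<n_{j+1}$. If the $j_i$ grow fast enough, (5.1) therefore gives

$$u_j^2v\ge u_{(i)}^2/4+i$$

on the indicated interval, and $M_2$ increases there by at least $1/u_j$.

Form $\Theta_j$ from $\asymp ju_j^2$ values of $n$, with $a=a_n$, and $\lfloor u_j\rfloor$ points $y$ in that interval, spaced as in Lemma 3.2(b). Conditions (a) and (c) of the lemma hold for large $j$. Each $i$ contributes at least a positive constant to its series. Hence $\|\beta_n\|>\lambda_n$ infinitely often, almost surely, where

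$$\lambda_n^2=u_{(i)}^2/4+i\qquad\text{for }n_{2j_{i-1}}\le n<n_{2j_i},\quad j_0=0.$$

For this boundary, (1.1) is at most

$$C\sum_ij_i^2(u_{(i)}^2+i)\exp(-u_{(i)}^2/2-2i)\le C\sum_i(1+i)e^{-2i}<\infty.\qquad∎$$

## References

[1] CATTANEO, M. D., AND YU, R. (2024). Strong approximations for empirical processes indexed by Lipschitz functions. arXiv:2406.04191.

[2] CHUNG, K. L. (1949). An estimate concerning the Kolmogoroff limit distribution. *Trans. Amer. Math. Soc.* **67** 36–50.

[3] CSÁKI, E. (1977). The law of the iterated logarithm for normalized empirical distribution function. *Z. Wahrsch. Verw. Gebiete* **38** 147–167.

[4] DEHEUVELS, P., AND MASON, D. M. (1994). Functional laws of the iterated logarithm for local empirical processes indexed by sets. *Ann. Probab.* **22** 1619–1661.

[5] DEVROYE, L. (1981). On the almost everywhere convergence of nonparametric regression function estimates. *Ann. Statist.* **9** 1310–1319.

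[6] EINMAHL, U., AND MASON, D. M. (1997). Gaussian approximation of local empirical processes indexed by functions. *Probab. Theory Related Fields* **107** 283–311.

[7] HOCHMAN, M., AND SHMERKIN, P. (2012). Local entropy averages and projections of fractal measures. *Ann. of Math.* **175** 1001–1059.

[8] HORVÁTH, L., AND YANDELL, B. S. (1988). Asymptotics of conditional empirical processes. *J. Multivariate Anal.* **26** 184–206.

[9] MASSART, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* **18** 1269–1283.

[10] PICKANDS, J., III (1969). Upcrossing probabilities for stationary Gaussian processes. *Trans. Amer. Math. Soc.* **145** 51–73.

[11] PORTIER, F. (2021). Nearest neighbor empirical processes. arXiv:2110.15083.

[12] STUTE, W. (1986). Conditional empirical processes. *Ann. Statist.* **14** 638–647.

[13] TALAGRAND, M. (1994). Sharper bounds for Gaussian and empirical processes. *Ann. Probab.* **22** 28–76.

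[14] TALAGRAND, M. (1995). The missing factor in Hoeffding's inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* **31** 689–702.

[15] VAN DER VAART, A. W., AND WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.
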